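# A short proof of the criteria for five types of stability of the lexicographic bottleneck problem

Claude

*Autonomous unpublished manuscript*

**Abstract —** We give a short proof of the necessary and sufficient conditions, due to Gurevskii and Emelichev, for five types of stability of the lexicographic combinatorial bottleneck problem under small perturbations of the criterion matrix. Sufficiency of all the conditions follows from one exchange lemma, and their necessity from one kind of perturbation.

## 1. INTRODUCTION

The qualitative theory of stability in vector discrete optimisation asks when small errors in the data can create new optimal solutions or destroy old ones. Answers are known for integer programming problems [1], for combinatorial problems with minimax [2, 3] and minimin [4] criteria, and for classes of criteria satisfying regularity assumptions [5]. For minimax criteria applied in succession, Gurevskii and Emelichev [6] characterised all five standard types of stability. Their proof, the only one known to us that covers all five types for this problem, compares trajectories in pairs. It uses eleven auxiliary properties and four lemmas, two of which are proved by cases and two by different perturbations.

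In this note the same criteria are derived, in full generality, from two short lemmas without case distinctions. The main step is Lemma 1: under an inclusion condition taken from [6], an optimum of the initial problem and an optimum of a slightly perturbed problem can be exchanged, each being optimal in the other problem as well. The two halves of this assertion prove each other in a single induction. One half excludes new optima and the other preserves old ones.

The criteria themselves belong to [6]. So does the perturbation in our Lemma 2: it is that of [6, Lemma 1], applied to all rows, and we observe that it suffices for all five types. It corresponds to the scenario most favourable to a given solution, a familiar device in optimisation with interval data (see, for example, [7]). We also use the classical idea that a bottleneck problem depends only on the ordering of the weights (cf. [8]). No result of the cited papers is assumed.

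## 2. DEFINITIONS, NOTATION, AND PROPERTIES

Put $N_m=\{1,\dots,m\}$, and let $T$ be a nonempty family of nonempty subsets of $N_m$, called trajectories. A matrix $A=[a_{ij}]\in\mathbf R^{n\times m}$, $n\ge1$, determines the criteria and the sets of bottleneck elements

$$f_i(t,A)=\max_{j\in t}a_{ij},\qquad N_i(t,A)=\{j\in t\colon a_{ij}=f_i(t,A)\},\qquad i\in N_n,\quad t\in T.$$

The problem $Z^n(A)$ is to find the lexicographic set $L^n(A)=L^n_n(A)$, where

$$L_0^n(A)=T,\qquad L_i^n(A)=\operatorname{Arg\,min}\{f_i(t,A)\colon t\in L_{i-1}^n(A)\},\qquad i\in N_n.$$

These sets are nonempty and nested, and $L_k^n(A)$ consists of the trajectories with the lexicographically least vector $(f_1(t,A),\dots,f_k(t,A))$.

Let $\Xi(\varepsilon)$ be the set of real $n\times m$ matrices all of whose entries are less than $\varepsilon$ in absolute value. The problem $Z^n(A)$ has one of the following types of stability if the corresponding requirement is met for some $\varepsilon>0$:

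- *stable:* $L^n(A+B)\subseteq L^n(A)$ for all $B\in\Xi(\varepsilon)$;
- *strongly stable:* $L^n(A+B)\cap L^n(A)\ne\varnothing$ for all $B\in\Xi(\varepsilon)$;
- *quasistable:* $L^n(A)\subseteq L^n(A+B)$ for all $B\in\Xi(\varepsilon)$;
- *strongly quasistable:* some fixed trajectory of $L^n(A)$ lies in $L^n(A+B)$ for all $B\in\Xi(\varepsilon)$;
- *steady:* $L^n(A+B)=L^n(A)$ for all $B\in\Xi(\varepsilon)$.

Each requirement remains true when $\varepsilon$ is decreased.

The criteria of [6] are stated in terms of the sets

$$\begin{aligned}
M(t)&=\{i\in N_n\colon t\in L_i^n(A)\},\\
V^n(A)&=\{t\in L_1^n(A)\colon \exists s\in L^n(A)\ \ \forall i\in M(t)\ \ (N_i(s,A)\subseteq N_i(t,A))\},\\
U^n(A)&=\{s\in L^n(A)\colon \forall i\in N_n\ \ \forall t\in L_i^n(A)\ \ (N_i(s,A)\subseteq N_i(t,A))\}.
\end{aligned}$$

To treat the last two together, for every $t\in T$ we put

$$K(t)=\{s\in L^n(A)\colon \forall i\in M(t)\ \ (N_i(s,A)\subseteq N_i(t,A))\}.$$

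If $t\notin L_1^n(A)$, then $M(t)=\varnothing$ and $K(t)=L^n(A)\neq\varnothing$. Hence the definitions can be read as follows.

**Property 1.** *The equality $L_1^n(A)=V^n(A)$ holds if and only if $K(t)\ne\varnothing$ for all $t\in T$. Moreover, $U^n(A)=\bigcap_{t\in T}K(t)$.*

Fix $\Delta>0$ such that any two unequal entries in the same row of $A$ differ by at least $2\Delta$. A strict inequality between such entries survives when each is changed by less than $\Delta$. By contraposition we obtain the second property.

**Property 2.** *If $B\in\Xi(\Delta)$, then the matrix $C=[c_{ij}]=A+B$ satisfies*

$$c_{ij}\le c_{ip}\ \Longrightarrow\ a_{ij}\le a_{ip}\qquad\text{for all } i\in N_n,\ \ j,p\in N_m.\tag{1}$$

Finally, for $t\in T$ and $\delta>0$, let $A^{t,\delta}$ be the matrix obtained from $A$ by adding $\delta$ to every entry $a_{ij}$ with $j\notin t$. Note that $A^{t,\delta}-A\in\Xi(\varepsilon)$ whenever $\delta<\varepsilon$.

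## 3. AUXILIARY RESULTS

**Lemma 1.** *Let a matrix $C$ satisfy (1). If $t\in L^n(C)$ and $s\in K(t)$, then $t\in L^n(A)$ and $s\in L^n(C)$.*

*Proof.* We show by induction on $i$ that $t\in L_i^n(A)$ and $s\in L_i^n(C)$. For $i=0$ this is trivial. Assume it for $i-1$, so that both $s$ and $t$ are feasible at the $i$th stage of both problems.

Take $p\in N_i(s,C)$. Since $t\in L_i^n(C)$, we have $f_i(t,C)\le f_i(s,C)=c_{ip}$, so $c_{ij}\le c_{ip}$ for all $j\in s\cup t$. By (1), $a_{ij}\le a_{ip}$ for all $j\in s\cup t$, that is,

$$p\in N_i(s,A),\qquad f_i(t,A)\le f_i(s,A).$$

Since $s\in K(t)\subseteq L_i^n(A)$, this inequality gives $t\in L_i^n(A)$.

Thus $i\in M(t)$, and the definition of $K(t)$ yields $p\in N_i(t,A)\subseteq t$. Therefore $f_i(s,C)=c_{ip}\le f_i(t,C)$, which gives $s\in L_i^n(C)$. ∎

**Lemma 2.** *For any $t\in T$ and $\delta>0$,*

$$L^n(A)\cap L^n(A^{t,\delta})\subseteq K(t).$$

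*Proof.* Put $C=A^{t,\delta}$, and let $s\in L^n(A)\cap L^n(C)$ and $k\in M(t)$. Both $s$ and $t$ lie in $L_k^n(A)$, so

$$f_i(t,C)=f_i(t,A)=f_i(s,A)\le f_i(s,C),\qquad i\in N_k.$$

None of these inequalities is strict, because $s\in L_k^n(C)$. Hence every $p\in N_k(s,A)$ satisfies

$$c_{kp}\le f_k(s,C)=a_{kp}=f_k(t,A).$$

The entry $a_{kp}$ was therefore not increased, so $p\in t$, and the last equality shows that $p\in N_k(t,A)$. Thus $s\in K(t)$. ∎

## 4. ANALYSIS OF THE FIVE TYPES OF STABILITY

The three theorems below comprise Theorems 1, 3, 5, and 6 of [6]. The other two theorems of that paper are reformulations of these.

**Theorem 1.** *For $n\ge1$ and $A\in\mathbf R^{n\times m}$, these conditions are equivalent:*

(i) *$Z^n(A)$ is stable;*

(ii) *$Z^n(A)$ is strongly stable;*

(iii) $L_1^n(A)=V^n(A)$.

*Proof.* By Property 1, condition (iii) says that all the sets $K(t)$ are nonempty.

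(i) ⇒ (ii). This holds because $L^n(A+B)$ is never empty.

(ii) ⇒ (iii). Let $t\in T$. For small $\delta>0$ the set $L^n(A)\cap L^n(A^{t,\delta})$ is nonempty, and by Lemma 2 so is $K(t)$.

(iii) ⇒ (i). Let $B\in\Xi(\Delta)$ and $t\in L^n(A+B)$. Since $K(t)\neq\varnothing$, Property 2 and Lemma 1 give $t\in L^n(A)$. ∎

**Theorem 2.** *For $n\ge1$ and $A\in\mathbf R^{n\times m}$, quasistability of $Z^n(A)$ is equivalent to $U^n(A)=L^n(A)$, and strong quasistability is equivalent to $U^n(A)\ne\varnothing$.*

*Proof.* Both assertions are immediate from the equality

$$\bigcap_{B\in\Xi(\varepsilon)}L^n(A+B)=U^n(A),\qquad 0<\varepsilon\le\Delta.\tag{2}$$

To prove it, recall that $U^n(A)=\bigcap_{t\in T}K(t)$. A trajectory in the left-hand side lies in $L^n(A)\cap L^n(A^{t,\varepsilon/2})$ for every $t\in T$, and hence in every $K(t)$ by Lemma 2. Conversely, let $s\in U^n(A)$ and $B\in\Xi(\varepsilon)$. Choose any $t\in L^n(A+B)$. Since $s\in K(t)$, Property 2 and Lemma 1 give $s\in L^n(A+B)$. ∎

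The left-hand side of (2) is the stability kernel studied in [3]. Equality (2) is also implicit in [6, Lemmas 3 and 4].

A problem is steady exactly when it is both stable and quasistable, so Theorems 1 and 2 give the last criterion.

**Theorem 3.** *For $n\ge1$ and $A\in\mathbf R^{n\times m}$, steadiness of $Z^n(A)$ is equivalent to the pair of equalities $V^n(A)=L_1^n(A)$ and $U^n(A)=L^n(A)$.*

The sufficiency arguments used nothing about the perturbed matrix except (1). The necessity arguments used only the perturbed matrices $A^{t,\delta}$, which satisfy (1) when $\delta<\Delta$. The same proofs therefore establish the following assertion.

**Corollary 1.** *Let $0<\delta<\Delta$. None of the five notions of stability changes if, in its definition, the matrices $A+B$, $B\in\Xi(\varepsilon)$, are replaced by the finitely many matrices $A^{t,\delta}$, $t\in T$, or by all matrices $C$ satisfying (1).*
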